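# Exact Inference for Batched Adaptive Experiments with Time-Varying Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects change between batches, the batched ordinary least squares (BOLS) interval covers an aggregate effect with random weights. This note asks which other aggregates can be covered exactly under every assignment algorithm, and at what cost. In the Gaussian batch model, an exact confidence set of finite expected volume exists if and only if the relative weights are predictable. The smallest region based on a pivot is then a Löwner ellipsoid, which encloses the rescaled Wald ellipsoids of all feasible allocations. With two arms it is shortest among all exact sets. For the ordinary average effect with three or more arms, the smallest pivotal region is obtained by discarding every adaptively allocated observation. Among two-arm aggregates that treat the batches symmetrically, only the BOLS aggregate has a valid Wald interval.

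## 1. Introduction

Adaptive experiments run over time, so treatment effects may change while the algorithm is learning. Zhang et al. (2020) introduced BOLS, and Kemper and Rostam-Afschar (2025) extended it to heteroskedastic outcomes by weighting each batch with its inverse standard error. The resulting interval has asymptotically exact coverage and needs no knowledge of the algorithm. Their Remark 4 points to a drawback: if the batch effects differ, the target of the interval depends on the course of the experiment. Could one keep the guarantee and choose another target, such as the average effect on all participants?

Existing methods for that average give up part of the guarantee. The central limit theorem of Li and Zhao (2026) assumes that the conditional variance stabilizes, which can fail when the arms perform similarly. Confidence sequences (Liang and Bojinov, 2023; Waudby-Smith et al., 2024) are conservative at a fixed horizon. Related optimality results concern other problems. Chen and Andrews (2026) study coverage conditional on the design when means are constant, and Sahu and Wells (2026) study the current effect under smooth drift.

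This note treats all aggregates whose weights depend on the realized allocations, with any number of arms. We determine which of them admit exact inference, and we find the smallest pivotal region for each. Its size is governed by the allocations that the algorithm *could* have chosen. This cost vanishes only for precision-equalizing weights, which explains why the BOLS target is random.

The proofs combine two ideas from elsewhere. The first is the conditional rejection probability principle of adaptive clinical trials (Müller and Schäfer, 2004), which is known to be restrictive in the presence of nuisance parameters (Posch et al., 2004; Gutjahr et al., 2011). Here it forces a pivot to have one Gaussian convolution factor for each feasible allocation. With several treatments, these factors need not be ordered. We combine them through a majorization inequality for log-subharmonic densities (De Philippis and Shenfeld, 2024; see also Nicola and Tilli, 2022).

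## 2. Aggregate Effects in Adaptive Experiments

### 2.1 Setting and outcomes

There are $T\ge2$ batches, a control arm $a=0$ and treatments $a=1,\dots,d$. In batch $t$, arm $a$ receives $N_{a,t}\ge1$ units. Given the past and these counts, their outcomes are independent $\mathcal N(\mu_{a,t},\sigma_{a,t}^2)$. The variances are known and positive, and the array of means $\mu$ is unrestricted. Gaussian models of this kind arise as large-batch limits (Hirano and Porter, 2025). Section 3.6 drops normality and known variances for the two-arm average effect.

### 2.2 Treatment assignment

An *algorithm* chooses the vector of counts $N_t$ from a finite set $\mathcal K_t$, as a possibly randomized function of the history $H_{t-1}$. We call $N=(N_1,\dots,N_T)$ the *design*. A *fixed design* is an algorithm that ignores the data and always chooses the same $N$. Clipping corresponds to floors $m_{a,t}\ge1$:

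$$\mathcal K_t=\Big\{N_t:\ N_{a,t}\ge m_{a,t}\text{ for all }a,\ \ \sum_aN_{a,t}=n_t\Big\},\qquad t\ge2.\tag{1}$$

### 2.3 Treatment effects

Let $\Delta_t=(\mu_{a,t}-\mu_{0,t})_{a=1}^d$, and let $\hat\Delta_t$ be the corresponding differences in sample means. Given $H_{t-1}$ and $N_t$, its covariance is

$$V_t(N_t)=\sum_{a=0}^d\frac{\sigma_{a,t}^2}{N_{a,t}}\,c_ac_a',$$

where $c_0=-(1,\dots,1)'$ and $c_1,\dots,c_d$ are the unit vectors. *Weights* are invertible $d\times d$ matrices $\Omega_t=\Omega_t(N)$ that sum to the identity. They define an aggregate effect and its estimator,

$$\theta=\sum_t\Omega_t\Delta_t,\qquad\hat\theta=\sum_t\Omega_t\hat\Delta_t.$$

For two arms we write $v_t$ and $\omega_t$. The BOLS weights are $\omega_t\propto v_t^{-1/2}$.

### 2.4 Target

A confidence set $C\subset\mathbb R^d$ may depend on the design, all outcomes and an independent randomization $U$, but not on the algorithm. Its membership indicator is jointly measurable, and $|C|$ denotes its volume. Fix $\alpha\in(0,1)$. We call $C$ *valid* if $P_\mu(\theta\in C)\ge1-\alpha$ for every algorithm and every $\mu$, and *exact* if equality always holds.

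## 3. Inference

### 3.1 The Wald set and the Löwner set

Measure the weights relative to the first batch, and define

$$G_t=\Omega_1^{-1}\Omega_t,\qquad M=\Omega_1^{-1}(\hat\theta-\theta)=\sum_tG_t(\hat\Delta_t-\Delta_t),\qquad W(N)=\sum_tG_tV_tG_t'.$$

Under a fixed design, $M\sim\mathcal N(0,W(N))$. Let $\mathcal E(\Sigma)=\{x:x'\Sigma^{-1}x\le\chi^2_{d,1-\alpha}\}$. The *Wald set* is $\hat\theta+\Omega_1\mathcal E(W(N))$.

The weights are *predictable* if each $G_t$ depends only on $N_1,\dots,N_t$. They are *precision-equalizing* if, in addition, $W(N)$ depends only on $N_1$. BOLS weights are precision-equalizing, with $W=Tv_1$.

Let $\Sigma^*$ minimize $\det\Sigma$ subject to $\Sigma\succeq W(N)$ for all designs that start with the given $N_1$. It exists and is unique, because its inverse maximizes the strictly concave function $\log\det H$ over $\{H\succ0:H\preceq W(N)^{-1}\text{ for all such }N\}$. Thus $\mathcal E(\Sigma^*)$ is the smallest ellipsoid that contains every $\mathcal E(W(N))$. With an independent $\xi\sim\mathcal N(0,I_d)$, define the *Löwner set*

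$$C^*=\hat\theta+\Omega_1\big(\Sigma^*-W(N)\big)^{1/2}\xi+\Omega_1\mathcal E(\Sigma^*).\tag{2}$$

Padding a martingale with noise is a familiar device in proofs of limit theorems (e.g., Bolthausen, 1982). The next two theorems show that here it is optimal.

### 3.2 Optimality theory

The first batch precedes all data, so in Sections 3.2 and 3.3 we take $\mathcal K_1=\{N_1\}$. Put $\beta_d=(1-\alpha)(2\pi)^{d/2}/|\mathcal E(I_d)|$.

**Theorem 1 (Exact Confidence Sets).**

*(a) If the weights are not predictable, every exact set has infinite expected volume, for every algorithm and every $\mu$. With two arms, under any fixed design, it covers each real number with probability $1-\alpha$.*

*(b) If the weights are predictable, $C^*$ is exact.*

*(c) For any exact set, $E_\mu\big[|C|/|\det\Omega_1|\big]$ is the same under all algorithms, and*

$$\sup_\mu E_\mu\frac{|C|}{|\det\Omega_1|}\ \ge\ \max\Big\{\max_N|\mathcal E(W(N))|,\ \ \beta_d\,|\mathcal E(\Sigma^*)|\Big\}.\tag{3}$$

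With two arms, $\Sigma^*=\max_NW(N)$. Hence $C^*$ has minimax expected length among all exact sets, at every fixed design simultaneously. For general $d$, Stirling's formula gives $\beta_d^{1/d}\to e^{-1/2}$. The $d$-th root of the volume of $C^*$ is therefore optimal up to a factor that depends on $\alpha$ alone.

That factor disappears for regions built in the way that the BOLS interval is built. Let $\tilde\theta$ be any estimator, possibly nonlinear or randomized, and let $Q(N)$ be an invertible matrix. We call $Q^{-1}(\tilde\theta-\theta)$ a *pivot* if its law $F$ is the same for all algorithms and all $\mu$. Any Borel set $B$ with $F(B)\ge1-\alpha$ gives a *pivotal region* $\tilde\theta-QB$. The law $F$ need not be normal, and $B$ need not be convex.

**Theorem 2 (Smallest Pivotal Region).** *Every pivotal region satisfies, at every design,*

$$|\tilde\theta-QB|\ \ge\ |\det\Omega_1|\,|\mathcal E(\Sigma^*)|.$$

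*For predictable weights, $C^*$ is a pivotal region and attains the bound.*

All proofs are in Appendix B.

**Intuition of the proof.** After the first batch, an algorithm can pick the continuation with the lowest conditional coverage. Exactness therefore requires all continuations to have the same conditional coverage. But changing $\Delta_1$ moves the target anywhere without changing the law of later outcomes. So all continuations must also cover each *false* value equally often, and a precise continuation cannot yield a smaller rescaled set than a noisy one. For a pivot with density $f$, each design then bounds the curvature of $-\log f$. These bounds combine into a single bound on its Laplacian, under which the normal density is the most concentrated.

### 3.3 The average effect

Take fixed weights $\Omega_t=b_tI$ with $b_t>0$, for instance $b_t\propto n_t$, and impose the floors (1). Set $m_1=N_1$. The *floor estimator* $\hat\theta_0$ is $\hat\theta$ computed from only the first $m_{a,t}$ units of each arm and batch. Under every algorithm,

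$$\hat\theta_0-\theta\sim\mathcal N(0,S_0),\qquad S_0=\sum_tb_t^2V_t(m_t).$$

**Corollary 1 (Value of the Adaptive Observations).** *For all variances, floors and batch sizes:*

*(a) With three or more arms, $\hat\theta_0+\mathcal E(S_0)$ has the smallest volume among all pivotal regions.*

*(b) With any number of arms, every exact set satisfies $\sup_\mu E_\mu|C|\ge(d+1)^{-1/2}|\mathcal E(S_0)|$ under every algorithm.*

In case (a), no artificial noise is needed. The units above the floors cannot shrink the optimal region, however numerous they are.

### 3.4 Properties of the BOLS aggregate

It is well known that weights which make the total conditional variance deterministic restore normality (Fisher, 1998; Hadad et al., 2021). The next theorem proves a converse, which also applies to conservative procedures. The set $\mathcal K_1$ is arbitrary again.

**Theorem 3 (Aggregates without a Cost of Adaptivity).** *The following are equivalent.*

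*(i) The weights are precision-equalizing.*

*(ii) The Wald set is valid.*

*(iii) For every $\eta>0$, some valid set has expected volume at most $1+\eta$ times the Wald volume, at every fixed design and every $\mu$.*

**Corollary 2 (Uniqueness and Contamination).**

*(a) With two arms and $\omega_t\propto g_t(N_t)>0$, these conditions hold if and only if $g_t\sqrt{v_t}$ is constant on $\mathcal K_t$ for each $t\ge2$.*

*(b) Suppose there are two arms, and neither $\mathcal K_t$ nor $\sigma_{a,t}^2$ depends on $t$. Suppose the weights are positive and symmetric, so that permuting $N_1,\dots,N_T$ permutes $\omega_1,\dots,\omega_T$. Then the conditions hold if and only if the weights are the BOLS weights.*

*(c) Suppose there are three or more arms, (1) holds, and $n_T>\sum_am_{a,T}$. Then the conditions fail for all diagonal weights.*

**Remark 1 (Several treatments).** The matrix BOLS weights $\Omega_t=(\sum_sV_s^{-1/2})^{-1}V_t^{-1/2}$ are precision-equalizing. They are not diagonal, so the aggregate for one treatment involves the batch effects of the others. This is contamination in the sense of Goldsmith-Pinkham et al. (2024). By (c), it cannot be removed while keeping a valid joint Wald set. Separate two-arm BOLS intervals remain marginally exact.

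### 3.5 A known algorithm

For intervals of the usual form, the cost already arises under a single standard algorithm. Take two arms, a fixed $N_1$, and $\mathcal K_t=\{N_t^+,N_t^-\}$ for $t\ge2$. The $\varepsilon$-Greedy rule chooses $N_t^+$ exactly when the pooled treatment mean exceeds the pooled control mean.

**Proposition 1 ($\varepsilon$-Greedy).** *Let the weights be positive and predictable. Let $C=\hat\theta+\omega_1B(N,U)$, where the set $B$ depends on the data only through the design. If $C$ has coverage exactly $1-\alpha$ under $\varepsilon$-Greedy for every $\mu$, then $E_U|B(N,U)|\ge|\mathcal E(\Sigma^*)|$ for every $N$.*

The restriction on $B$ excludes intervals that condition on the known selection event, such as the polyhedral intervals of Chen and Andrews (2026).

### 3.6 Feasible implementation

We now turn to the two-arm model of Kemper and Rostam-Afschar (2025), with fixed weights $b_t>0$ and fixed $T$.

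**Assumption 1 (Assignment).** Given $H_{t-1}$, assignments are i.i.d. Bernoulli$(\pi_t)$, where $\pi_t\in[\kappa,1-\kappa]$ is $H_{t-1}$-measurable and $\kappa>0$. The probability $\pi_1$ is fixed. As $n=\sum_tn_t\to\infty$, $n_t/n\to\rho_t>0$.

**Assumption 2 (Outcomes).** Given $H_{t-1}$, the potential outcome errors are independent across units and independent of the assignments. They have mean zero, fixed variances $\sigma_{a,t}^2>0$, and uniformly bounded moments of order $2+\delta$ for some $\delta>0$. The variance estimators are consistent.

Define

$$\nu_t(\pi)=\frac{b_t^2}{\rho_t}\Big(\frac{\sigma_{1,t}^2}{\pi}+\frac{\sigma_{0,t}^2}{1-\pi}\Big),\qquad\bar V=\nu_1(\pi_1)+\sum_{t\ge2}\max\{\nu_t(\kappa),\nu_t(1-\kappa)\}.$$

Let $\hat V$ and $\hat v_t$ be the plug-in estimates of $\bar V$ and $v_t$, and write $z=z_{1-\alpha/2}$.

**Theorem 4 (Asymptotically Shortest Exact Interval).**

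*(a) Under Assumptions 1 and 2, along every sequence of algorithms and means, the interval*

$$\hat\theta+\xi\Big(\hat V/n-\sum_tb_t^2\hat v_t\Big)_+^{1/2}\ \pm\ z\sqrt{\hat V/n}$$

*has coverage tending to $1-\alpha$.*

*(b) Let $C_n$ be any confidence sets, which may also use the recorded $\pi_t$. Suppose that, for normal outcomes, their coverage tends to $1-\alpha$ uniformly over algorithms and means. Then, for normal outcomes and every sequence of algorithms,*

$$\liminf_n\ \sup_\mu\sqrt n\,E_\mu|C_n|\ \ge\ 2z\sqrt{\bar V}.$$

## 4. Numerical Examples

Both examples evaluate the formulas above for the average effect, with 25 batches of equal size and a balanced first batch.

**Example I: Heteroskedasticity with two arms.** Take $\sigma_1=4$ and $\sigma_0=1$, as in Simulation I of Kemper and Rostam-Afschar (2025). Let later treatment shares be $0.1$ or $0.9$. Then $n_tv_t$ is $34$ in the first batch and $161.1$ or $27.8$ afterwards. In a run that always favors treatment, the shortest exact interval is $\sqrt{3900.7/700.7}\approx2.36$ times as long as the Wald interval. With equal variances, the two shares give the same precision and the ratio is one.

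**Example II: Three arms.** Take equal variances and floors of 5%. The floor estimator uses 15% of the units after the first batch. Its region has $(3+24\cdot20)/75=6.44$ times the Wald area of a balanced run. By Corollary 1(b), no exact set can bring this ratio below $3.7$ in minimax expected area.

## 5. Conclusion

When effects vary over time, exact inference without knowledge of the algorithm requires predictable weights. It attains the Wald volume at every design only if the weights also equalize precision. Otherwise the Löwner ellipsoid measures the cost. Conservative sets can be smaller than $C^*$ at favorable designs, although Theorem 3 shows that they cannot then approach the Wald volume at all designs. For exact sets that are not pivotal, with three or more arms, we have the bound (3) but have not determined the sharp constant.

## Appendix A. Shortest exact intervals for two arms

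| Aggregate | $\omega_t$ proportional to | Optimal half-length divided by $z$ |
|---|---|---|
| BOLS | $v_t^{-1/2}$ | $\sqrt T\big/\sum_tv_t^{-1/2}$ |
| Effect on all participants | $n_t$ | $(\max\sum_tn_t^2v_t)^{1/2}\big/\sum_tn_t$ |
| Effect on the treated | $N_{1,t}$ | $(\max\sum_tN_{1,t}^2v_t)^{1/2}\big/\sum_tN_{1,t}$ |
| Inverse variance | $v_t^{-1}$ | $(\max\sum_tv_t^{-1})^{1/2}\big/\sum_tv_t^{-1}$ |
| Midpoint of effects on treated and controls | $N_{1,t}+rN_{0,t}$ | $\infty$ |

*Notes:* The entries follow from Theorem 1, with fixed batch sizes. Maxima run over all designs with the given first batch, and denominators use the realized design. In the last row, $r=\sum_sN_{1,s}/\sum_sN_{0,s}$. That row assumes that $T\ge3$, that batch 2 can have a different treatment share from batch 1, and that $|\mathcal K_3|\ge2$. Then $G_2$ depends on $N_3$.

## Appendix B. Proofs

Write $\varphi_W$ for the $\mathcal N(0,W)$ density. For $0\le g\le1$ and $k>0$,

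$$k\int g-\int g\varphi_W\ \ge\ -\int(\varphi_W-k)_+.\tag{4}$$

If $k$ is the value of $\varphi_W$ on the boundary of $\mathcal E(W)$, the right side equals $k|\mathcal E(W)|-(1-\alpha)$. Hence $\int g\varphi_W\ge1-\alpha$ implies $\int g\ge|\mathcal E(W)|$, with equality only if $g=\mathbf 1_{\mathcal E(W)}$ almost everywhere.

### B.1 Switching between designs

**Lemma 1.** *Let $C$ be valid, with coverage exactly $1-\alpha$ under every fixed design and every $\mu$. Then $C$ is exact. Moreover, fix counts $N_1,\dots,N_t$, means $\mu$ and vectors $h_1,\dots,h_t\in\mathbb R^d$. Then*

$$P_\mu\Big(\theta+\sum_{s\le t}\Omega_sh_s\in C\Big)\tag{5}$$

*is the same under all algorithms that use these counts in the first $t$ batches. This holds for any $\alpha\in[0,1]$.*

*Proof.* Let $p_t^\mu(N,y)$ be the coverage under the fixed design $N$, conditional on the outcomes $y$ of the first $t$ batches. Suppose $N$ and $N'$ agree through batch $t$. Consider the algorithm that follows them that far and then continues with whichever has the smaller $p_t^\mu$. Validity gives

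$$E_\mu\min\{p_t^\mu(N,y),p_t^\mu(N',y)\}\ \ge\ 1-\alpha=E_\mu p_t^\mu(N,y)=E_\mu p_t^\mu(N',y).$$

Thus $p_t^\mu(N,y)=p_t^\mu(N',y)$ for Lebesgue-almost all $y$.

It follows that integrating $p_{t+1}^\mu$ over the outcomes of batch $t+1$ gives the same function $p_t^\mu$, whichever $N_{t+1}$ is chosen. By backward induction, $p_t^\mu$ is the conditional coverage given $H_t$ under every algorithm. Taking $t=1$ and integrating proves exactness.

Now obtain $\mu'$ from $\mu$ by adding $h_s$ to the treatment means of batch $s$, for each $s\le t$. The event in (5) is $\{\theta(\mu')\in C\}$. Given $H_t$, the rest of the experiment has the same law under $\mu$ and $\mu'$. So (5) equals $E_\mu p_t^{\mu'}(N,y)$, which does not involve the continuation. ∎

### B.2 Averaging over the means

The next lemma is a Hunt–Stein averaging argument. Let $\langle\cdot\rangle_j$ denote the uniform average over $\mu\in[-j,j]^{(d+1)T}$.

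**Lemma 2.** *Fix a design $N$, write $W=W(N)$, and let $C_j$ be any confidence sets. Every subsequence has a further subsequence along which, for some $g:\mathbb R^d\to[0,1]$:*

*(i) $\langle P_\mu(\theta\in C_j,\ M\in B)\rangle_j\to\int_Bg\varphi_W$ for every Borel set $B$;*

*(ii) $\langle P_\mu(\theta+\Omega_1u\in C_j)\rangle_j\to\int g(x)\varphi_W(x+u)\,dx$ for every $u$;*

*(iii) $|\det\Omega_1|\int g\le\liminf\langle E_\mu|C_j|\rangle_j$.*

*Proof.* Stack the outcomes, centered at $\mu$, in a vector $e$ with covariance $D$. Write $M=Le$ and put $J=DL'W^{-1}$. Then $LJ=I$, and $e-JM$ is independent of $M$. The rows of $J$ are equal within each arm and batch, so we may regard $Ju$ as a shift of $\mu$.

Define $g_{j,\mu}(x)=P_\mu(\theta\in C_j\mid M=x)$ by integrating over $e-JM$ and $U$. Choose a subsequence along which $\langle g_{j,\mu}\rangle_j$ converges weak-$*$ in $L^\infty$ to some $g$. This gives (i).

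Keep $e$ centered at $\mu$, but let the true means be $\mu-Ju$. Then $M\sim\mathcal N(-u,W)$, while $e-JM$ keeps its law and stays independent of $M$. Also $\theta(\mu-Ju)+\Omega_1u=\theta(\mu)$. Therefore

$$P_{\mu-Ju}\big(\theta(\mu-Ju)+\Omega_1u\in C_j\big)=\int g_{j,\mu}(x)\varphi_W(x+u)\,dx.$$

Shifting the cube by $Ju$ changes the average of any $[0,1]$-valued function by $O(|u|/j)$. This proves (ii).

Finally, $E_\mu|C_j|=|\det\Omega_1|\int P_\mu(\theta+\Omega_1u\in C_j)\,du$ by Fubini's theorem (Pratt, 1961). Part (iii) follows from (ii) and Fatou's lemma. ∎

### B.3 Functions with several Gaussian factors

We use Theorem 1.10 of De Philippis and Shenfeld (2024), with a standard normal target. It states that if $f$ is an everywhere positive probability density on $\mathbb R^d$ with $\operatorname{tr}\nabla^2(-\log f)\le d$, then $\int\psi(f)\le\int\psi(\varphi_I)$ for convex $\psi$. We need only $\psi(x)=(x-k)_+$.

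**Lemma 3.** *Fix $N_1$. Suppose that, for every design $N$, the function $f$ is the convolution of $\varphi_{W(N)}$ with a nonzero finite positive measure. Then:*

*(i) $\int f\ge(2\pi)^{d/2}(\det\Sigma^*)^{1/2}f(0)$.*

*(ii) If $\int f=1$ and $\int_Bf\ge1-\alpha$, then $|B|\ge|\mathcal E(\Sigma^*)|$.*

*Proof.* After a linear change of coordinates, $\Sigma^*=I$. The function $f$ is smooth and positive. For each $W=W(N)$, the product $f(x)e^{x'W^{-1}x/2}$ is a Laplace transform of a positive measure, so it is log-convex. At any point, the matrix $H=-\nabla^2\log f$ therefore satisfies $H\preceq W(N)^{-1}$ for all $N$.

The matrix $H$ may be indefinite. For small $s>0$, however, $H_s=(1-s)I+sH$ is positive definite and satisfies the same constraints. The optimality of $\Sigma^*$ gives $\det H_s\le1$. Differentiating at $s=0$ gives $\operatorname{tr}H\le d$.

Thus $\log f+|x|^2/2$ is subharmonic, and so is its exponential. The mean of $fe^{|x|^2/2}$ over any sphere centered at zero is at least $f(0)$. Integrating against $e^{-|x|^2/2}$ gives (i).

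For (ii), let $k$ be the value of $\varphi_I$ on the boundary of $\mathcal E(I)$. The cited theorem yields

$$1-\alpha\le k|B|+\int(f-k)_+\le k|B|+\int(\varphi_I-k)_+=k|B|+1-\alpha-k|\mathcal E(I)|.\qquad∎$$

### B.4 Proof of Theorem 1

*(b)* Predictability makes $G_t$ known before the outcomes of batch $t$ are drawn. Conditioning successively on the batches gives

$$E\exp\big(i\lambda'M+\lambda'W(N)\lambda/2\big)=1$$

under every algorithm. Integrating out $\xi$ shows that $M+(\Sigma^*-W(N))^{1/2}\xi$ has characteristic function $\exp(-\lambda'\Sigma^*\lambda/2)$. It is therefore a pivot with law $\mathcal N(0,\Sigma^*)$, and $C^*$ is exact.

*(c)* By Lemma 1 with $t=1$, the function

$$f_\mu(u)=P_\mu(\theta+\Omega_1u\in C)$$

is the same under all algorithms. So is its integral, $E_\mu[|C|/|\det\Omega_1|]$. Let $\ell$ be the supremum of this integral over $\mu$, and assume $\ell<\infty$.

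Apply Lemma 2 with $C_j=C$, along one subsequence for all of the finitely many designs. The limit $f=\lim\langle f_\mu\rangle_j$ satisfies $f(0)=1-\alpha$ and, for every $N$,

$$f(u)=\int g_N(x)\varphi_{W(N)}(x+u)\,dx,\qquad\int f=\int g_N\le\ell.$$

Inequality (4) gives $\ell\ge|\mathcal E(W(N))|$. Lemma 3(i) gives $\ell\ge\beta_d|\mathcal E(\Sigma^*)|$.

*(a)* Choose $N$ and $N'$ that agree through batch $t\ge2$ and have $G_t(N)\ne G_t(N')$. Apply Lemma 1 with $h_1=u$, $h_t=h$ and all other shifts zero. This gives

$$f_\mu(u+G_t(N)h)=f_\mu(u+G_t(N')h)\qquad\text{for all }u,h.$$

So $f_\mu$ is invariant under all translations along some line, and $\int f_\mu\in\{0,\infty\}$. If the integral were zero, then $|C|=0$ almost surely under each fixed design. This would hold for all $\mu$, because the Gaussian laws are mutually absolutely continuous, and it would contradict (c). Since $\Omega_1$ takes finitely many invertible values, $E_\mu|C|=\infty$. For $d=1$, invariance means that $f_\mu\equiv f_\mu(0)=1-\alpha$. ∎

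### B.5 Proof of Theorem 2

For every Borel set $B_0$, the region $\tilde\theta-QB_0$ is exact with coverage $F(B_0)$. Put $A_N=Q(N)^{-1}\Omega_1(N)$. Under the fixed design $N$, this region contains $\theta+\Omega_1u$ with probability $F(B_0+A_Nu)$. By Lemma 1, that probability does not depend on $N$. Hence $F$ is invariant under translation by $(A_N-A_{N'})u$. No probability measure is invariant under a nonzero translation, so $A_N=A$ is constant.

It follows that $\Omega_1^{-1}(\tilde\theta-\theta)=A^{-1}Q^{-1}(\tilde\theta-\theta)$ has a single law $F_1$ for all designs and all $\mu$.

We now use the Gaussian convolution theorem (van der Vaart, 1998, Proposition 8.4). Suppose $X\sim\mathcal N(\mu,D)$ with $D$ known and nonsingular, and a randomized estimator of $L\mu$ has an error law that does not depend on $\mu$. Then that law is $\mathcal N(0,LDL')$ convolved with a probability measure.

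Under a fixed design $N$, take $X$ to be the vector of arm-by-batch sample means and $L\mu=\Omega_1^{-1}\theta$. The residuals and $U$ are independent randomization. Thus $\mathcal N(0,W(N))$ is a convolution factor of $F_1$, for every $N$.

Since $F_1(A^{-1}B)\ge1-\alpha$, Lemma 3(ii) gives $|A^{-1}B|\ge|\mathcal E(\Sigma^*)|$. The bound follows from $QB=\Omega_1A^{-1}B$. Attainment was shown in B.4. ∎

### B.6 Proof of Corollary 1

Let $S(N)=\sum_tb_t^2V_t(N_t)=b_1^2W(N)$. Then $S(N)\preceq S_0$ for every design. Write

$$S_0=\sum_as_ac_ac_a',\qquad s_a=\sum_tb_t^2\sigma_{a,t}^2/m_{a,t},\qquad u_a=\sqrt{s_a}\,S_0^{-1/2}c_a.$$

Then $\sum_au_au_a'=I$ and $\sum_a|u_a|^2=d$. Change coordinates by $S_0^{-1/2}$. The design that gives all spare units to arm $a$ has covariance $I-\lambda_au_au_a'$ for some $\lambda_a\in[0,1)$.

*(a)* Suppose $H^{-1}$ dominates these $d+1$ covariances. Then $x'Hx\le|x|^2$ whenever $x\perp u_a$. The matrix $P_a=|u_a|^2I-u_au_a'$ is positive semidefinite with range $u_a^\perp$, so $\operatorname{tr}(HP_a)\le\operatorname{tr}P_a$. Since $\sum_aP_a=(d-1)I$, summing over $a$ gives

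$$(d-1)\operatorname{tr}H\le(d-1)d.$$

For $d\ge2$, the arithmetic–geometric mean inequality now gives $\det H\le1$. The identity is therefore the dominating matrix of least determinant. In the original coordinates, $b_1^2\Sigma^*=S_0$. Apply Theorem 2.

*(b)* Some arm has $|u_a|^2\le d/(d+1)$. The covariance of its design has determinant $1-\lambda_a|u_a|^2\ge1/(d+1)$. Apply Theorem 1(c). ∎

### B.7 Proofs of Theorem 3 and Corollary 2

*(i) ⇒ (ii) ⇒ (iii).* Under (i), $\Sigma^*=W(N)$, so the Wald set equals $C^*$ and is exact. Under (ii), the Wald set itself satisfies (iii).

*(ii) ⇒ (i).* The Wald set has coverage $1-\alpha$ under fixed designs, so it is exact by Lemma 1. Its volume is bounded. Theorem 1(a), applied for each $N_1$, shows that the weights are predictable. Under a fixed design, the Wald set contains $\theta+\Omega_1u$ with a noncentral chi-square probability that is strictly decreasing in $u'W(N)^{-1}u$. By Lemma 1, this quadratic form depends on $N$ only through $N_1$.

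*(iii) ⇒ (ii).* Let $C_j$ satisfy (iii) with $\eta=1/j$. Apply Lemma 2 along one subsequence for all designs. Each limit satisfies $\int g_N\le|\mathcal E(W(N))|$ and $\int g_N\varphi_{W(N)}\ge1-\alpha$. By (4), $g_N=\mathbf 1_{\mathcal E(W(N))}$ almost everywhere.

Let $R_j$ be the event that exactly one of $C_j$ and the Wald set contains $\theta$. Lemma 2(i), applied to $\mathcal E(W(N))$ and its complement, gives $\langle\sum_NP_{N,\mu}(R_j)\rangle_j\to0$. Choose $\mu_j$ with $\sum_NP_{N,\mu_j}(R_j)\to0$. Under any algorithm, the density of the data is the fixed-design density times selection probabilities that are at most one. So $P_{\mu_j}(R_j)\to0$ uniformly over algorithms.

Now fix an algorithm and means $\mu$. Run it under $\mu_j$, subtracting $\mu_j-\mu$ from the outcomes before it sees them. The joint law of the design and the errors is unchanged, and so is the coverage of the Wald set. Since $C_j$ is valid, this coverage is at least $1-\alpha-o(1)$. ∎

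For Corollary 2(a), the weights are predictable and $W=g_1^{-2}\sum_tg_t^2v_t$. This is free of $N_2,\dots,N_T$ exactly when each $g_t^2v_t$ with $t\ge2$ is constant.

For (b), suppose the weights are precision-equalizing. The variance share of the first batch is $\omega_1^2v_1/\sum_s\omega_s^2v_s=v_1/W$, which is a function $r(N_1)$. By symmetry, batch $t$ has share $r(N_t)$. The shares sum to one, so designs with $N_1=\dots=N_T$ give $r\equiv1/T$. Hence $\omega_t\propto v_t^{-1/2}$. The converse was noted in Section 3.1.

For (c), suppose diagonal weights are precision-equalizing. Compare two designs that differ only in giving the spare units of batch $T$ to arm $0$ or to arm $1$. They must have the same $G_TV_TG_T'$. Diagonal scaling preserves squared correlations. With $q_a=\sigma_{a,T}^2/N_{a,T}$, the squared correlation of the first two coordinates is

$$\big[(1+q_1/q_0)(1+q_2/q_0)\big]^{-1}.$$

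This is strictly larger under the second design, a contradiction. ∎

### B.8 Proof of Proposition 1

Under the fixed design $N$, put $f_N(u)=P(u-M\in B(N,U))$. This function does not depend on $\mu$, and $\int f_N=E_U|B(N,U)|$. Let $D_s$ be the difference in pooled means after batch $s$. Its variance does not depend on $\mu$, and its mean has a positive coefficient on $\mu_{1,s}$.

Let $N$ and $N'$ differ only in batch $t+1$, where $N$ uses $N_{t+1}^+$. Put $e=D_t-ED_t$ and fix $c\in\mathbb R$. Choose $\mu_{1,1},\mu_{1,2},\dots$ successively so that $ED_t=-c$. For every other $s<T$, make the mean of $D_s$ arbitrarily large in absolute value under both designs, with the sign that selects $N_{s+1}$. In the limit, $\varepsilon$-Greedy follows $N$ if $e>c$ and $N'$ otherwise. Therefore

$$P_N(\theta\in C,\ e>c)+P_{N'}(\theta\in C,\ e\le c)=1-\alpha\qquad\text{for all }c,$$

where neither probability depends on $\mu$. Letting $c\to-\infty$ gives $f_N(0)=1-\alpha$. Subtracting this identity shows that the measures $P_N(\theta\in C,\ e\in\cdot)$ and $P_{N'}(\theta\in C,\ e\in\cdot)$ coincide.

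Integrate $\exp(\lambda e-\lambda^2\operatorname{Var}(e)/2)$ against both measures. This Gaussian tilt shifts $M$ by $\lambda\gamma$, where

$$\gamma=\operatorname{Cov}(e,M)=\sum_{s\le t}G_s\Big(\frac{\sigma_{1,s}^2}{\sum_{r\le t}N_{1,r}}+\frac{\sigma_{0,s}^2}{\sum_{r\le t}N_{0,r}}\Big)>0.$$

By predictability, $\gamma$ is the same for both designs. Thus $f_N(-\lambda\gamma)=f_{N'}(-\lambda\gamma)$ for all $\lambda$. Any two designs are connected by changes in single batches, so all $f_N$ coincide. Apply (4) with $g(x)=P(-x\in B(N,U))$ at a design that maximizes $W$. ∎

### B.9 Proof of Theorem 4

*(a)* Put $e_t=\sqrt n\,b_t(\hat\Delta_t-\Delta_t)$. Empty arms have vanishing probability, and $N_{1,t}/n_t-\pi_t\to0$ in probability. Lyapunov's theorem, conditional on $H_{t-1}$ and the assignments, gives

$$E[e^{i\lambda e_t}\mid H_{t-1}]-e^{-\lambda^2\nu_t(\pi_t)/2}\to0$$

in probability, and hence in $L^1$. The $\nu_t(\pi_t)$ are bounded, so successive conditioning yields

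$$E\exp\Big(i\lambda\sum_te_t+\frac{\lambda^2}2\sum_t\nu_t(\pi_t)\Big)\to1.$$

By convexity, $\sum_t\nu_t(\pi_t)\le\bar V$. The added noise, multiplied by $\sqrt n$, equals $\xi(\bar V-\sum_t\nu_t(\pi_t))^{1/2}+o_p(1)$. Integrating out $\xi$ shows that $\sqrt n$ times the error of the interval's center converges in law to $\mathcal N(0,\bar V)$. The claim follows because $\hat V\to\bar V$ in probability.

*(b)* Let $\epsilon_n\to0$ be the largest absolute coverage error. Let $P$ refer to the given algorithm. Let $\bar P$ refer to the nonadaptive rule that maximizes $\nu_t$ in each batch $t\ge2$.

*Step 1: comparison with the noisiest rule.* Obtain $\mu'$ by adding $u/(b_1\sqrt n)$ to $\mu_{1,1}$. Let $p$ and $\bar p$ be the two conditional coverages at $\mu'$, given $H_1$. An algorithm can continue with the larger or with the smaller of the two. Hence $E_{\mu'}|p-\bar p|\le2\epsilon_n$.

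The likelihood ratio of $\mu$ to $\mu'$ on $H_1$ has second moment at most $\exp(u^2/(b_1^2\sigma_{1,1}^2))$ under $\mu'$. As in Lemma 1, and by the Cauchy–Schwarz inequality,

$$\big|P_\mu(\theta+u/\sqrt n\in C_n)-\bar P_\mu(\theta+u/\sqrt n\in C_n)\big|\le E_\mu|p-\bar p|\le\sqrt{2\epsilon_n}\;e^{u^2/(2b_1^2\sigma_{1,1}^2)}.\tag{6}$$

*Step 2: truncation.* Fix $R>0$. Put $C_n'=C_n\cap[\hat\theta-R/\sqrt n,\ \hat\theta+R/\sqrt n]$, and let $C_n'$ be empty if some arm is empty in some batch. Under $\bar P$, the probability that $\sqrt n|\hat\theta-\theta|>R$ tends to $\delta_R=2\Phi(-R/\sqrt{\bar V})$, uniformly in $\mu$. Off that event, $C_n'$ lies within $2R/\sqrt n$ of $\theta$. Integrating (6) over $|u|\le2R$ gives, uniformly in $\mu$,

$$\sqrt n\,\bar E_\mu|C_n'|\le\sqrt n\,E_\mu|C_n|+2R\delta_R+o(1).\tag{7}$$

Also $\bar P_\mu(\theta\in C_n')\ge1-\alpha-\delta_R-o(1)$.

*Step 3: the fixed-design bound.* Under $\bar P$, the law of the assignments does not depend on $\mu$. Given the assignments, the experiment has a fixed design, and $\sqrt n\,\hat\theta$ has variance $S_n=n\sum_tb_t^2v_t$. This tends to $\bar V$ in probability. Put $k=\varphi_{\bar V}(z\sqrt{\bar V})$. For fixed $n$ and each assignment vector without empty arms, Lemma 2 and (4) give

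$$\liminf_j\Big\langle\bar E_\mu\big[k\sqrt n|C_n'|-\mathbf 1\{\theta\in C_n'\}\ \big|\ \text{assignments}\big]\Big\rangle_j\ \ge\ -\int(\varphi_{S_n}-k)_+.$$

Average over the finitely many assignment vectors, bound the average over $\mu$ by the supremum, and let $n\to\infty$. The right side tends to $2kz\sqrt{\bar V}-(1-\alpha)$. With the coverage bound of Step 2, this yields

$$\liminf_n\ \sup_\mu\sqrt n\,\bar E_\mu|C_n'|\ \ge\ 2z\sqrt{\bar V}-\delta_R/k.$$

Combine this with (7) and let $R\to\infty$, noting that $R\delta_R\to0$. ∎
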